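# Sparsity-Constrained Optimization at the Least Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparsity-constrained optimization with a non-quadratic cost assume good conditioning on vectors that have several times the allowed number $s$ of nonzero entries. Gradient Support Pursuit (GraSP), for instance, requires a Stable Restricted Hessian (SRH) of order $4s$. In this paper we ask how much of this excess is needed. We show that, for SRH constant $\mu>1$, the least order that determines an $s$-sparse critical point is

$$s+\Theta\big(1+4^{-1/(\mu-1)}s\big).$$

In particular, order $s$ never suffices, and order $s+1$ suffices up to the threshold $\mu=1+2/(\log_2 s+O(1))$. Below this threshold a greedy algorithm that visits only feasible points converges linearly, with an error floor of the same form as that of GraSP. Above it every algorithm needs exponentially many queries. Linear models behave differently, since for them $\mu<2$ at order $s$ is enough. We also show that uniform curvature bounds have a strictly larger threshold than the pointwise bounds of the SRH.

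## 1 Introduction

Many estimation problems in high dimensions ask for the minimum of a cost function over vectors with at most $s$ nonzero entries. These problems are hard in general, but they become tractable when the cost is well conditioned on $k$-sparse vectors. Such a hypothesis has two parameters, the condition number $\mu$ and the *order* $k$. Whenever $k>s$, it constrains the cost at points that are not feasible.

Bahmani, Raj and Boufounos (2013) introduced GraSP and proved its accuracy under an SRH of order $4s$ with $\mu\le(1+\sqrt3)/2$. They stress that their multiplier is 4, where an earlier analysis needed at least 10. They also observe that $\frac12\|x\|^2+Cx_1\cdots x_{k+1}$ has an SRH of order $k$ without being convex. Thus one order need not control the next, and lowering the order weakens the hypothesis in an essential way. This raises the question of how far the multiplier can be lowered.

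We show that it can be brought exponentially close to 1, and we find the exact exponential rate. The necessary excess $k-s$ is $1+4^{-1/(\mu-1)}s$, up to absolute constant factors. The upper bound comes from an algorithm, Prune-First Pursuit (PFP), that uses two gradients per iteration and has no step size to tune. The lower bound is unconditional and holds for all randomized algorithms. The guarantees we know for general costs require order $2s$ or more, whereas ours reach order $s+1$.

A distinctive feature of the SRH is that it bounds only the ratio of the largest and smallest curvatures at each point. We show that this freedom has a price. For some $k$ and $\mu$ the problem is easy under uniform curvature bounds and exponentially hard under the SRH.

### Notation

| Symbol | Description |
|---|---|
| $\lVert v\rVert$, $\lVert v\rVert_0$ | Euclidean norm and number of nonzero entries of $v$ |
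| $v\vert_T$ | $v$ with the entries outside $T$ set to zero |
| $[v]_t$ | a best $t$-term approximation of $v$ |
| $\mathbb R^T$ | vectors of $\mathbb R^p$ supported in $T$ |
| $e_i$, $\mathbf 1_S$, $\mathbf 1$ | standard basis vector, indicator of $S$, all-ones vector |
| $H_f$ | Hessian of $f$ |
| $C$ | an absolute constant that may change between occurrences |

### Paper Outline

In §2 we review the orders used in earlier work. The algorithm, the conditions and the main theorems are in §3. In §4 we construct the cost functions that prove the lower bound, and §5 concludes. Appendix A analyzes the algorithm, and Appendix B treats uniform curvature bounds.

## 2 Background

### 2.1 Low Orders in Linear Models

For the squared error, the SRH is the Restricted Isometry Property with $\delta_k=(\mu-1)/(\mu+1)$, after rescaling. In this case low orders are well understood. Cai and Zhang (2013) showed that for $s\ge2$, $\ell_1$-minimization succeeds if $\delta_s<1/3$, that is, if $\mu<2$ at order $s$. At order $ts$ its sharp threshold is $t/(4-t)$ for $t<4/3$ and $\sqrt{(t-1)/t}$ for $t\ge4/3$ (Cai and Zhang, 2014; Zhang and Li, 2018). Zhang (2026) obtained the same threshold for the LASSO. None of these thresholds degenerates at $t=1$.

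Order $s+1$ is familiar from Orthogonal Matching Pursuit (Davenport and Wakin, 2010). There the sharp requirement is $\delta_{s+1}<1/\sqrt{s+1}$ (Mo, 2015).

### 2.2 General Cost Functions

The low-order results for $\ell_1$-minimization combine information from many supports, using the fact that the Hessian is the same everywhere. For general costs the usual argument instead follows the segment from an iterate to the target. This needs an order that covers both supports, so at least $2s$ (Blumensath, 2013; Jain et al., 2014; Liu and Barber, 2020; Axiotis and Sviridenko, 2021). Much of that work concerns how the sparsity must grow when $\mu$ is large, for which Lin et al. (2026) give a conditional lower bound. Our question concerns the opposite end of the range.

Several of our tools have precedents. Convex functions with a bounded pointwise condition number have quasiconformal gradients (Kovalev and Maldonado, 2005). Proposition 2 is an elementary, dimension-free form of the principle that such maps are close to similarities on balls. The example in §4 is built from the radial stretch, the standard extremal map of that theory. Pruning to a geometrically decreasing tolerance is the coarsening device of Cohen et al. (2001). The selection and thresholding steps follow CoSaMP (Needell and Tropp, 2009) and the restricted gradient variant of GraSP.

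## 3 Problem Formulation and the PFP Algorithm

Let $f:\mathbb R^p\to\mathbb R$ be twice continuously differentiable. We wish to approximate

$$\arg\min_x f(x)\quad\text{s.t. }\|x\|_0\le s. \tag{1}$$

A *critical point* is a point where the full gradient vanishes. A sparse critical point corresponds to the noiseless case. Throughout, $s\ge2$, $p\ge2s$, $\mu>1$, and

$$k=s+r\quad(0\le r\le s),\qquad \delta=\frac{\mu-1}{\mu+1}.$$

### 3.1 Algorithm Description

> **Algorithm 1: Prune-First Pursuit**
>
> **input:** $f$, $s$, and a radius $R_0>0$
>
> **initialize:** $\hat x=0$, $R=R_0$
>
> **repeat**
> 1. **prune:** $u=[\hat x]_t$ for the least $t\ge0$ with $\|\hat x-[\hat x]_t\|\le R$. Set $U=\operatorname{supp}(u)$ and $j=s-|U|$.
> 2. **compute gradient:** $z=\nabla f(u)$.
> 3. **measure curvature:** $L=(\partial_i f(u+Re_i)-z_i)/R$ for some $i\in U$, or for any $i$ if $u=0$.
> 4. **identify directions:** let $Z$ be the positions of the $2j$ largest entries of $z$ outside $U$, in magnitude.
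> 5. **step:** $b=(u-z/L)|_{U\cup Z}$.
> 6. **update:** if $\|[b]_s-\hat x\|\le2R$, set $\hat x=[b]_s$. In either case, halve $R$.

At a point with $s$ nonzero entries, a condition of order $s+r$ controls only $r$ new coordinates at a time. PFP therefore vacates $j$ places before it computes the gradient. Both gradients are evaluated at feasible points. The test in the last step removes the need to know the noise level.

### 3.2 Sparse Reconstruction Conditions

**Definition 1** (Stable Restricted Hessian; Bahmani et al., 2013). For $k$-sparse $x$, let $A_k(x)$ and $B_k(x)$ be the supremum and infimum of $\Delta^{\mathrm T}H_f(x)\Delta$ over unit vectors $\Delta$ with $|\operatorname{supp}(x)\cup\operatorname{supp}(\Delta)|\le k$. The function $f$ has *$\mu$-SRH of order $k$* if $B_k(x)>0$ and $A_k(x)\le\mu B_k(x)$ for all $k$-sparse $x$.

**Definition 2** (Uniform SRH). The $\mu$-SRH is *uniform* if $\sup_xA_k(x)\le\mu\inf_xB_k(x)$, where $x$ ranges over $k$-sparse vectors.

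The uniform condition is restricted strong convexity and smoothness on coordinate subspaces of dimension $k$. Neither definition constrains the Hessian at dense points.

### 3.3 Main Theorems

**Theorem 1.** *There are absolute constants $C_0,C_1$ with the following property. Let $r\ge1$. Suppose that $f$ has $\mu$-SRH of order $k=s+r$, that $B_k\ge\epsilon>0$, and that*

$$\theta:=(k/r)^{\delta}-1\le1-C_0\delta .$$

*Then for every $s$-sparse $x^\star$ with $\|x^\star\|\le R_0$, the $i$-th estimate of PFP satisfies*

$$\|\hat x^{(i)}-x^\star\|\le2^{-i}R_0+\frac{C_1}{(1-\theta)\epsilon}\,\big\|[\nabla f(x^\star)]_s\big\| .$$

For the converse, a *query* returns the value, gradient and Hessian of $f$ at any point of $\mathbb R^p$, sparse or not.

**Theorem 2.** *Suppose that $0\le r\le10^{-6}\,4^{-1/(\mu-1)}s$. For each set $S$ of $s$ indices there is a function $f_S$, with $\mu$-SRH of order $k=s+r$ and $B_k\ge1/\mu$, such that the following hold.*

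1. *The vector $\mathbf 1_S$ is the unique solution of (1), and $\nabla f_S(\mathbf 1_S)=0$.*
2. *For every randomized algorithm making at most $n$ queries there is an $S$ for which its output obeys*
$$\Pr\{\|\hat x-\mathbf 1_S\|<\tfrac12\|\mathbf 1_S\|\}\le(n+1)(4s/p)^{s/2}.$$

*There is also a function with the same SRH bounds that has two distinct $s$-sparse critical points.*

Call $(k,\mu)$ *sufficient* if, for every $p\ge2s$, every $f$ with $\mu$-SRH of order $k$ and $\inf B_k>0$ has at most one $s$-sparse critical point.

**Corollary 1.** *For all $s\ge2$ and $\mu>1$, the least sufficient order $k\ge s$ is*

$$s+\Theta\big(1+4^{-1/(\mu-1)}s\big).$$

*For $r\ge1$ and large $s/r$, the supremum of the constants $\mu$ that are sufficient at order $s+r$ is*

$$1+\frac{2}{\log_2(s/r)+O(1)}.$$

*All implied constants are absolute.*

*Proof.* Note that $1/\delta=1+2/(\mu-1)$. Suppose that $1\le r\le s$ and

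$$\frac2{\mu-1}\ge\log_2\frac sr+2C_0. \tag{2}$$

Then $C_0\delta\le1$, and $k\le2s$ gives $(k/r)^\delta\le2^{1-2C_0\delta}\le2-C_0\delta$. For large $R_0$, Theorem 1 shows that the same iterates converge to any two given sparse critical points, so these points coincide.

Condition (2) says that $r\ge4^{C_0}4^{-1/(\mu-1)}s$. If this bound exceeds $s$, we use order $2s$, which is always sufficient by strict convexity on the union of two supports.

Conversely, Theorem 2 excludes every integer $r$ with $0\le r\le10^{-6}4^{-1/(\mu-1)}s$. For $r\ge1$ it therefore excludes every $\mu$ with $2/(\mu-1)\le\log_2(s/r)-20$. ∎

**Remark 1.** On one side of the $O(1)$ window in Corollary 1, PFP halves its error bound with every two gradients. On the other side, even a unique minimizer takes exponentially many queries to find once $p\ge8s$. Identifiability and tractability thus have the same threshold.

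The logarithm persists under uniform bounds, but its coefficient changes.

**Theorem 3.** *If the SRH is uniform, Theorem 1 holds with $\theta=\delta\ln(k/r)$. If $0\le r\le10^{-6}e^{-8/\delta}s$, the conclusions of Theorem 2 hold with functions whose SRH is uniform.*

**Remark 2.** Take $k=s+1$ and $\mu=1+2.5/\log_2s$, with $s$ large. Under the uniform condition $\theta\to1.25\ln2<1$, so PFP succeeds. Under the pointwise condition Theorem 2 applies, because $4^{-1/(\mu-1)}s=s^{1/5}$.

## 4 Example: A Cost Function with a Hidden Sparse Minimum

In this section we prove Theorem 2. We start from

$$f_0(x)=\tfrac12\|x\|^2-\langle\mathbf 1,x\rangle ,$$

whose minimum over $s$-sparse vectors is $-s/2$, attained at every $\mathbf 1_S$. We then modify $f_0$ near one of these points. Fix $S$ and put

$$h=x-\mathbf 1_S,\qquad \ell=\sum_{i\notin S}x_i,\qquad w=h+\mathbf 1_{S^c},\qquad Q=\|h\|^2+2\ell+r .$$

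Then $\nabla Q=2w$. If $x\in\mathbb R^T$, then $h_i=-1$ on $S\setminus T$, so

$$\|w|_T\|^2=\|h\|^2-|S\setminus T|+2\ell+|T\setminus S|=Q+|T|-k. \tag{3}$$

Thus on *every* coordinate subspace of dimension $k$, the function $Q$ is the squared distance to a point. Every function of $Q$ is radial on all these subspaces at once.

### 4.1 The construction

Let $\gamma=(\mu-1)/(2\mu)$, so that $1-2\gamma=1/\mu$, and let $Q_0=10^{-4}s$. The hypothesis on $r$ gives $Q_0\ge25\cdot2^{1/\gamma}r$. Hence

$$\gamma\int_r^{Q_0}\Big(1-\sqrt{t/Q_0}\Big)\frac{dt}t\ge\gamma\Big(\ln\frac{Q_0}r-2\Big)>\ln2,$$

where the integral is infinite if $r=0$. We can therefore choose a continuous function $\omega$, compactly supported in $(r,Q_0)$, that satisfies on this interval

$$0\le\omega(t)\le\gamma\Big(1-\sqrt{t/Q_0}\Big),\qquad\int\omega(t)\frac{dt}t=\ln2 .$$

Define

$$\phi(t)=\exp\Big(\int_t^\infty\omega(t')\frac{dt'}{t'}\Big)-1,\qquad\Psi(t)=-\frac12\int_t^\infty\phi(t')\,dt' .$$

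The function $\phi$ decreases from $1$ on $(-\infty,r]$ to $0$ on $[Q_0,\infty)$. The function $\Psi$ is $C^2$, nonpositive and nondecreasing, and $\Psi(r)<0$.

Let $\chi$ be the $C^2$ function that equals $1-\tau$ for $\tau\le\frac12$ and whose second derivative is the symmetric tent of height 2 on $[\frac12,\frac32]$. It vanishes for $\tau\ge\frac32$. On $[0,\frac32]$ it obeys

$$0\le\chi\le1-\tau/3,\qquad-1\le\chi'\le0,\qquad0\le\chi''\le2 .$$

With $\tau=8\|h\|^2/s$, set

$$f_S(x)=f_0(x)+\chi(\tau)\Psi(Q).$$

Then $f_S=f_0$ whenever $\|h\|^2\ge3s/16$, and

$$\nabla f_S(x)=x-\mathbf 1+\chi\phi\,w+\tfrac{16}s\chi'\Psi\,h .$$

At $x=\mathbf 1_S$ we have $h=0$ and $\chi=\phi=1$, so the gradient vanishes.

If $x$ is $s$-sparse, (3) with $|T|=s$ gives $Q\ge r$. If also $x\ne\mathbf 1_S$, then $\chi<1$ and

$$f_S(x)\ge-\tfrac s2+\chi\Psi(r)>-\tfrac s2+\Psi(r)=f_S(\mathbf 1_S).$$

This proves the first assertion of Theorem 2.

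### 4.2 Verifying the SRH

Differentiating again gives

$$H_{f_S}=\lambda I+2\chi\phi'\,ww^{\mathrm T}+\tfrac{16}s\chi'\phi\,(hw^{\mathrm T}+wh^{\mathrm T})+\tfrac{256}{s^2}\chi''\Psi\,hh^{\mathrm T}, \tag{4}$$

where $\lambda=1+\chi\phi+\frac{16}s\chi'\Psi\ge1+\chi\phi$.

Let $x\in\mathbb R^T$ with $|T|=k$, so that $Q=\|w|_T\|^2\ge0$. If $Q\ge Q_0$ or $\tau\ge\frac32$, the Hessian is $I$. Otherwise put $\kappa=\sqrt{Q/Q_0}<1$.

For $0<t\le Q_0$ we have $\phi(t)\le2\ln(1+\phi(t))\le2\gamma\ln(Q_0/t)$. Together with $\sqrt\kappa\ln(1/\kappa)\le2/e$, this yields

$$|\Psi(Q)|\le\gamma Q_0,\qquad\phi(Q)\sqrt Q\le3\gamma\sqrt{Q_0\kappa}.$$

Now restrict (4) to $T$. The second term is negative semidefinite, and its norm is

$$2\chi|\phi'|Q=2\chi\omega(Q)(1+\phi)\le a:=2\gamma\chi(1+\phi)(1-\kappa).$$

Since $\|h\|^2=\tau s/8$, the last two terms have total norm at most

$$0.34\,\gamma\sqrt{\tau\kappa}+0.0064\,\gamma\tau\le E:=\gamma(\tau+\kappa)/4 .$$

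The restricted eigenvalues therefore lie in $[\lambda-a-E,\lambda+E]$, an interval that does not depend on $T$. Moreover,

$$2\gamma\lambda-a\ge2\gamma(1-\chi+\chi\kappa)\ge2\gamma\max\{\tau/3,\kappa\}\ge2E .$$

Hence

$$\lambda-a-E\ge\lambda/\mu+E\ge(\lambda+E)/\mu .$$

This proves $A_k\le\mu B_k$ and $B_k\ge1/\mu$.

### 4.3 Bounding the number of queries

By a union bound over subsets, the fraction of $s$-sets that meet a given $s$-set in more than $s/2$ indices is at most $2^s(s/p)^{s/2}$. A maximal family $\mathcal F$ of $s$-sets with pairwise intersections at most $s/2$ therefore has $|\mathcal F|\ge(p/4s)^{s/2}$. The open balls of radius $\sqrt s/2$ around the points $\mathbf 1_S$, $S\in\mathcal F$, are disjoint. Each contains the closed support of $f_S-f_0$.

Fix the random seed of an algorithm and run it on $f_0$, stopping it after $n$ queries. Its queries and its output meet at most $n+1$ of the balls. For every other $S\in\mathcal F$, the run on $f_S$ is identical and its output misses the ball around $\mathbf 1_S$. Averaging over the seed and over $\mathcal F$ proves the second assertion.

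Finally, let $S$ and $S'$ be disjoint. Near every point, $f_S+f_{S'}-f_0$ agrees with $f_S$ or with $f_{S'}$. It therefore has the same SRH bounds, and both $\mathbf 1_S$ and $\mathbf 1_{S'}$ are critical points. This completes the proof of Theorem 2. ∎

## 5 Discussion and Conclusion

In a linear model, good conditioning on the feasible set determines the sparse solution. For a general cost some control outside that set is indispensable, and we have determined its extent up to constant factors.

The proof also explains the form of the threshold. When $m-r$ places of a support are vacant, the SRH controls $m$ new coordinates at once. Vacating one more place then moves the gradient outside the support by a relative amount of about $\delta/m$. These contributions add up to $\delta\ln(s/r)$. Under the pointwise condition each can be amplified by $(s/m)^\delta$, and the sum becomes about $(s/r)^\delta-1$. A false support can imitate the true one when this sum reaches 1.

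We have not optimized the absolute constants, so the results are most informative when $\mu$ is near 1. Two questions remain open. Under uniform bounds, Theorem 3 places the critical value of $\delta\ln(s/r)$ asymptotically between 1 and 8 but does not identify it. Also, our hard functions are not convex on all of $\mathbb R^p$, and global convexity might permit a lower order.

## Appendix A. Iteration Analysis

Propositions 1 and 2 describe the gradient inside one coordinate subspace. Lemma 1, the main estimate, controls it outside the support of the target. Lemma 2 combines these facts, and Lemma 3 gives the iteration invariant from which Theorem 1 follows.

Write $g=\nabla f$. Fix an $s$-sparse $x^\star$ and a set $S\supseteq\operatorname{supp}(x^\star)$ with $|S|=s$. Let $\mathcal B(\rho)$ be the closed ball of radius $\rho$ around $x^\star$. For $0\le q\le s$, let $D_q\subseteq S$ hold $q$ entries of $x^\star$ of smallest magnitude, and put $\sigma_q=\|x^\star|_{D_q}\|$.

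We treat Theorem 1 and the first part of Theorem 3 together. Set $\nu=\delta$ in the former case and $\nu=0$ in the latter. In both cases

$$\theta=\delta\int_0^{\ln(k/r)}e^{\nu t}\,dt\le1,\qquad(k/r)^\nu\le2. \tag{5}$$

The hypothesis forces $\delta\le1/C_0$, so we may assume that $\delta$ is below a suitable absolute constant. None of the constants $C$ depends on $C_0$.

**Proposition 1.** *Let $x\ne y$ have at most $k$ indices in the union of their supports. There is $\lambda(x,y)>0$ such that, for every $T$ that contains both supports and has $|T|\le k$,*

$$\|(g(x)-g(y))|_T-\lambda(x,y)(x-y)\|\le\delta\lambda(x,y)\|x-y\| .$$

*Proof.* At each point of the segment put $\lambda=(A_k+B_k)/2$. The Hessian restricted to $T$ differs from $\lambda I$ by at most $(A_k-B_k)/2\le\delta\lambda$ in operator norm. Integrate along the segment, and let $\lambda(x,y)$ be the mean of the piecewise continuous function $\lambda$. ∎

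**Proposition 2.** *There is a function $\Lambda:(0,\infty)\to[\epsilon,\infty)$ such that*

$$\Lambda(\rho)\le(\rho'/\rho)^{2\nu}\Lambda(\rho')\qquad(\rho\le\rho'), \tag{6}$$

*and such that, whenever $|T|\le k$ and $x,y\in\mathbb R^T\cap\mathcal B(\rho)$,*

$$\|(g(x)-g(y))|_T-\Lambda(\rho)(x-y)\|\le C\delta\Lambda(\rho)\rho. \tag{7}$$

*Proof.* In the uniform case take the constant $\Lambda=(\sup A_k+\inf B_k)/2$. For the pointwise case we may enlarge $T$ so that $|T|=k\ge3$.

*One ball.* Let $a,\Delta,\Delta'\in\mathbb R^T$ with $\|\Delta\|=\rho\ge\|\Delta'\|>0$, and first suppose that $\Delta\perp\Delta'$. Put

$$\lambda_1=\lambda(a,a+\Delta),\quad\lambda_2=\lambda(a,a+\Delta'),\quad\lambda_3=\lambda(a+\Delta,a+\Delta').$$

The number $M=\|(\lambda_1-\lambda_3)\Delta-(\lambda_2-\lambda_3)\Delta'\|$ dominates both $|\lambda_1-\lambda_3|\rho$ and $|\lambda_2-\lambda_3|\|\Delta'\|$. Applying Proposition 1 to the three sides of the triangle gives

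$$M\le\delta(\lambda_1\rho+\lambda_2\|\Delta'\|+2\lambda_3\rho)\le\delta(2M+4\lambda_3\rho).$$

For $\delta\le1/10$ it follows that $M\le5\delta\lambda_3\rho$. Hence $\lambda_3\le2\lambda_1$ and

$$|\lambda_1-\lambda_2|\,\|\Delta'\|\le20\delta\lambda_1\rho .$$

If $\Delta$ and $\Delta'$ are not orthogonal, apply this twice through a vector of length $\rho$ orthogonal to both. The same inequality then holds with 80 in place of 20. By Proposition 1,

$$\|(g(a+\Delta')-g(a))|_T-\lambda_1\Delta'\|\le C\delta\lambda_1\rho .$$

We use this with center $x^\star|_T$ and radius $2\rho$. It gives $L_T>0$ such that

$$\|(g(x)-g(y))|_T-L_T(x-y)\|\le C\delta L_T\rho\quad\text{for }x,y\in\mathbb R^T\cap\mathcal B(2\rho). \tag{8}$$

*Different supports.* Fix $T_0\supseteq S$ of size $k$. Suppose that $\mathbb R^T$ meets $\mathcal B(\rho)$, so that $x^\star|_T\in\mathcal B(\rho)$. If $i\in T\cap T_0$, then (8) applies to the pair $x^\star|_T$, $x^\star|_T+\rho e_i$ for both $T$ and $T_0$. Comparing $i$-th coordinates gives $L_T=(1+O(\delta))L_{T_0}$.

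If $T\cap T_0=\emptyset$, then $\|x^\star\|\le\rho$. We reach the same conclusion through a third set that meets both, using pairs of the form $0,\rho e_i$.

*Different radii.* Fix a two-dimensional subspace of $\mathbb R^{T_0}$. Let $e$ run over its unit circle, let $e_\perp$ be $e$ rotated by a right angle, and write $\mathbb E$ for the mean over $e$. Define

$$F(\rho)=\mathbb Ef(x^\star+\rho e),\qquad\Lambda(\rho)=F'(\rho)/\rho .$$

Since $\mathbb Ee=0$, we have $\Lambda(\rho)=\mathbb E\langle g(x^\star+\rho e)-g(x^\star),e\rangle/\rho$. By (8) this equals $(1+O(\delta))L_{T_0}$, and (7) follows.

The second angular derivative of $f(x^\star+\rho e)$ is $\rho^2e_\perp^{\mathrm T}H_fe_\perp-\rho\langle g,e\rangle$, and its mean is zero. Therefore

$$\Lambda=\mathbb E\,e_\perp^{\mathrm T}H_fe_\perp\ge\epsilon,\qquad F''=\mathbb E\,e^{\mathrm T}H_fe\ge\Lambda/\mu .$$

Thus $\rho\Lambda'=F''-\Lambda\ge-(1-1/\mu)\Lambda\ge-2\delta\Lambda$, which gives (6). ∎

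**Lemma 1.** *Let $1\le q\le s$ with $\sigma_q>0$, and let $J\subseteq S^c$ have $q$ elements. Then*

$$\big\|\big(g(x^\star|_{S\setminus D_q})-g(x^\star)\big)|_J\big\|\le(\theta+C\delta)\,\sigma_q\Lambda(\sigma_q).$$

*Proof.* Write $\sigma=\sigma_q$ and $a=\sigma/\sqrt q$. After relabeling and reflecting coordinates, $D_q=\{1,\dots,q\}$ and $0\le x_1^\star\le\dots\le x_q^\star$. For $i\le q/2$ we have

$$x_i^\star\le\frac{\sigma}{\sqrt{q-i+1}}\le a\Big(1+\frac{i-1}q\Big)\le2a. \tag{9}$$

*One segment.* Suppose that distinct $y,y'\in\mathbb R^S$ both vanish on $\{1,\dots,n\}$. In Proposition 1 we may take $T=(S\setminus\{1,\dots,n\})\cup J'$ for any $J'\subseteq J$ of size $\min\{q,n+r\}$. Averaging the squared bounds over $J'$ gives

$$\|(g(y)-g(y'))|_J\|\le\delta\lambda(y,y')\|y-y'\|\sqrt{\max\{1,q/(n+r)\}}. \tag{10}$$

If $y,y'\in\mathcal B(\sigma)$, then Proposition 1 and (7) give $\lambda(y,y')\|y-y'\|\le C\sigma\Lambda(\sigma)$. So any segment in this ball with $n+r>q/18$ contributes at most $C\delta\sigma\Lambda(\sigma)$.

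This proves the lemma when $r>q/18$. Otherwise put $m_j=2^jr$ and $n_j=m_j-r$, and let $N\ge1$ be the largest integer with $m_N\le q/9$.

*The path.* We shrink the coordinates in $D_q$ at different speeds, stopping each when it reaches zero. For $1\le i\le q$ put

$$v_i=\frac1{\sqrt{(r+i-1)(r+i)}},\qquad t_i=\frac{x_i^\star}{v_i},$$

and let $t_0=0$. The times $t_i$ are nondecreasing. Define $d^n\in\mathbb R^{D_q}$ by $d_i^n=v_i\min\{t_i,t_n\}$, and let $y^n=x^\star-d^n$. Then $y^0=x^\star$, and $y^n$ lies in $\mathcal B(\sigma)$ and vanishes on $\{1,\dots,n\}$. Writing $v_{>n}$ for $v$ restricted to $\{n+1,\dots,q\}$, we have

$$y^n-y^{n+1}=(t_{n+1}-t_n)v_{>n},\qquad\|v_{>n}\|^2=\frac1{r+n}-\frac1{r+q}. \tag{11}$$

We follow this path as far as $y^{n_N}$. Since $m_N>q/18$, the remaining segment to $x^\star|_{S\setminus D_q}$ contributes at most $C\delta\sigma\Lambda(\sigma)$.

For $1\le j\le N$, (9) gives $t_{n_j}\le2am_j$. Hence $\|d^{n_j}\|^2\le4a^2n_j+t_{n_j}^2/m_j\le8a^2m_j$, so

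$$\|d^{n_j}\|\le\rho_j:=3a\sqrt{m_j}\le\sigma .$$

Let $P_j=\langle v,d^{n_j}\rangle$, so that $P_0=0$. Using $v_i\le1/(r+i-1)$ and (9), we obtain

$$P_j\le\sum_{i\le n_j}\frac{a\,(1+(i-1)/q)}{r+i-1}+\frac{t_{n_j}}{m_j}\le a(j\ln2+4). \tag{12}$$

Furthermore, $0\le P_j-P_{j-1}\le\|v_{>n_{j-1}}\|\,\rho_j\le Ca$.

*One dyadic block.* The curvature on an individual step is not known accurately. We control its total over a block by testing the gradient inside $S$ against a fixed vector.

Fix $j$ and put $\tilde v=v_{>n_{j-1}}$. Consider a step of positive length with $n_{j-1}\le n<n_j$, and put $m=r+n$. By (11),

$$\|v_{>n}\|\ge\frac{1-m_j/q}{\sqrt m},\qquad\|\tilde v\|\le\frac2{\sqrt m}.$$

Proposition 1 with $T=S$ therefore gives

$$\langle\tilde v,g(y^n)-g(y^{n+1})\rangle\ge\lambda(y^n,y^{n+1})\,\|y^n-y^{n+1}\|\,\frac{1-m_j/q-2\delta}{\sqrt m}.$$

Put $\beta_j=\delta+m_j/q$. Comparing with (10), we find

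$$\|(g(y^n)-g(y^{n+1}))|_J\|\le\delta\sqrt q\,(1+C\beta_j)\,\langle\tilde v,g(y^n)-g(y^{n+1})\rangle .$$

The inner products telescope over the block. By (7) at radius $\rho_j$, their sum is at most $\Lambda(\rho_j)(P_j-P_{j-1}+C\delta a)$. By (6) and (5),

$$\Lambda(\rho_j)\le W_j\Lambda(\sigma),\qquad W_j:=(q/m_j)^\nu\le2 .$$

Block $j$ thus contributes at most

$$\delta\sqrt q\,\Lambda(\sigma)\,W_j\,(P_j-P_{j-1}+C\beta_ja). \tag{13}$$

*Summation.* The weights $W_j$ are nonincreasing, and comparison with the integral in (5) gives $\ln2\sum_{j=1}^NW_j\le\theta/\delta$. Summation by parts and (12) now yield

$$\sum_{j=1}^NW_j(P_j-P_{j-1})\le a\Big(\ln2\sum_{j=1}^NW_j+4W_1\Big)\le a\Big(\frac\theta\delta+8\Big).$$

Also $\sum_jW_j\beta_j\le\theta/\ln2+2\sum_jm_j/q\le C$. Since $a\sqrt q=\sigma$, the sum of the bounds (13) is at most $(\theta+C\delta)\sigma\Lambda(\sigma)$. ∎

**Lemma 2.** *For $\rho>0$ define*

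$$\eta(x)=\frac{g(x)-g(x^\star)}{\Lambda(\rho)}-(x-x^\star).$$

*Suppose that $x\in\mathcal B(\rho/2)$ and $|\operatorname{supp}(x)\cup J|\le s$.*

1. *If $J\subseteq S$, then $\|\eta(x)|_J\|\le C\delta\rho$.*
2. *If $J\subseteq S^c$, then $\sigma_{|J|}\le\rho/2$ and $\|\eta(x)|_J\|\le\theta\sigma_{|J|}+C\delta\rho$.*

*Proof.* By (7), $\eta|_J$ changes by at most $C\delta\rho$ between two points of $\mathbb R^T\cap\mathcal B(\rho)$, provided that $T\supseteq J$ and $|T|\le k$. Let $V=\operatorname{supp}(x)\cup J$, and note that $\|x^\star|_{S\setminus V}\|\le\rho/2$.

If $J\subseteq S$, move from $x$ to $x^\star|_V$ within $T=V$, and then to $x^\star$ within $T=S$. Since $\eta(x^\star)=0$, the first claim follows.

If $J\subseteq S^c$, put $q=|J|$. Because $|V|\le|S|$, we have $|S\setminus V|\ge q$, and so $\sigma_q\le\rho/2$. Move from $x$ to $x^\star|_{V\setminus D_q}$ within $T=V$. Then move to $x'=x^\star|_{S\setminus D_q}$ within $T=(S\setminus D_q)\cup J$. All three points lie in $\mathcal B(\rho)$, so it remains to bound $\eta(x')|_J$.

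If $\sigma_q=0$, then $\eta(x')=0$. Otherwise Lemma 1, (6) and the weighted arithmetic-geometric mean inequality give

$$\|\eta(x')|_J\|\le(\theta+C\delta)\,\sigma_q^{1-2\nu}\rho^{2\nu}\le(\theta+C\delta)(\sigma_q+2\delta\rho)\le\theta\sigma_q+C\delta\rho. \qquad∎$$

**Lemma 3** (Iteration Invariant). *Let $\xi=\|[g(x^\star)]_s\|$. If an iteration begins with $\|\hat x-x^\star\|\le R$, then for an absolute constant $C_2$,*

$$\|[b]_s-x^\star\|\le\frac{C_2}{1-\theta}\Big(\delta R+\frac\xi\epsilon\Big).$$

*Proof.* The vector $\hat x|_S$ is within distance $R$ of $\hat x$. The pruning rule therefore gives

$$|U|\le\|\hat x|_S\|_0\le s-|U\setminus S| .$$

Hence $|U\setminus S|\le j$ and $|S\setminus U|=j+|U\setminus S|\le2j$.

Put $\rho=4R$. Then $u\in\mathcal B(\rho/2)$ and $u+Re_i\in\mathcal B(\rho)$. By (7), $L=(1+O(\delta))\Lambda(\rho)\ge\epsilon/2$. The vector $y=u-z/L$ satisfies

$$y-x^\star=\Big(1-\frac{\Lambda(\rho)}L\Big)(u-x^\star)-\frac{\Lambda(\rho)}L\,\eta(u)-\frac{g(x^\star)}L .$$

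Lemma 2 applies at $u$ to any subset $J$ of $S$ or of $S^c$ with $|J\setminus U|\le j$. A set with $|J\setminus U|\le2j$ splits into two such sets. Moreover, $\sigma_{q_1}^2+\sigma_{q_2}^2\le\sigma_{q_1+q_2}^2$ whenever $q_1+q_2\le s$. With $E=C(\delta R+\xi/\epsilon)$ we conclude that

$$\|(y-x^\star)|_S\|\le E,\qquad\|y|_J\|\le\theta\sigma_{|J|}+E \tag{14}$$

for every $J\subseteq(U\cup Z)\setminus S$ with $|J|\le s$.

Let $X\subseteq U\cup Z$ be the $s$ positions retained in $[b]_s$. Since $|S\setminus U|\le2j$, some subset $Z'\subseteq Z$ of size $|S\setminus U|$ has $\|y|_{Z'}\|\ge\|y|_{S\setminus U}\|$. The set $(S\cap U)\cup Z'$ has $s$ elements and lies in $U\cup Z$. Therefore $\|y|_X\|\ge\|y|_S\|$.

Put $J=X\setminus S$ and $K=S\setminus X$. Then $|J|=|K|$, $\|y|_K\|\le\|y|_J\|$, and $\sigma_{|J|}\le\|x^\star|_K\|$. By (14),

$$\|x^\star|_K\|\le\|y|_J\|+E\le\theta\|x^\star|_K\|+2E .$$

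Thus $\|x^\star|_K\|\le2E/(1-\theta)$, and

$$\|[b]_s-x^\star\|\le E+\|x^\star|_K\|+\|y|_J\|\le\frac{6E}{1-\theta}. \qquad∎$$

***Proof of Theorem 1.*** Take $C_0\ge4C_2$, and large enough for the smallness assumptions on $\delta$ made above. Put

$$R_i=2^{-i}R_0,\qquad R_*=\frac{4C_2\,\xi}{(1-\theta)\epsilon}.$$

Suppose that $\|\hat x^{(i)}-x^\star\|\le R_i$ and $R_i\ge R_*$. Lemma 3 gives $\|[b]_s-x^\star\|\le R_i/2$. The update is then accepted, and $\|\hat x^{(i+1)}-x^\star\|\le R_{i+1}$.

By induction, the error is at most $R_i$ up to and including the first index $i_0$ with $R_{i_0}<R_*$, or for all $i$ if there is no such index. From then on, iteration $i$ moves the estimate by at most $2R_i$. Every later error is therefore at most $5R_{i_0}<5R_*$. The theorem follows with $C_1=20C_2$. ∎

## Appendix B. Analysis for Uniform Curvature Bounds

***Proof of Theorem 3.*** The first assertion is the case $\nu=0$ of Appendix A.

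For the second we keep the notation $f_0$, $h$, $\ell$ of §4. Let $r_0=10^{-6}e^{-8/\delta}s\ge r$ and $Y=\|h\|^2+r_0$. Take the ramp that falls linearly from 1 to 0 on $[0,8/\delta]$, and convolve it with the symmetric tent density on $[0,2]$. This gives a $C^2$ function $G:\mathbb R\to[0,1]$ with

$$G=1\text{ on }(-\infty,0],\qquad G=0\text{ on }[8/\delta+2,\infty),\qquad|G'|,|G''|\le\delta/8 .$$

Define

$$f_S(x)=f_0(x)+\Big(\ell-\frac{r_0}{10}\Big)\,G\Big(\ln\frac Y{r_0}\Big).$$

Then $\nabla f_S(\mathbf 1_S)=0$, and $f_S=f_0$ whenever $\|h\|^2\ge3s/16$.

Let $x\in\mathbb R^T$ with $|T|=k$, and put $c=\mathbf 1_{T\setminus S}$ and $\tilde h=h|_T$. Counting as in (3) gives $\|c\|^2+\|\tilde h\|^2=\|h\|^2+r\le Y$. Hence

$$|\ell|\le\|c\|\|\tilde h\|\le Y/2,\qquad|\ell-r_0/10|\le0.6\,Y .$$

The restriction of $H_{f_S}-I$ to $T$ is

$$\frac{2G'}Y\big(c\tilde h^{\mathrm T}+\tilde hc^{\mathrm T}\big)+\Big(\ell-\frac{r_0}{10}\Big)\Big(\frac{2G'}YI+\frac{4(G''-G')}{Y^2}\tilde h\tilde h^{\mathrm T}\Big).$$

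Its norm is at most $\frac\delta8\big(2+0.6\,(2+8)\big)=\delta$. All restricted eigenvalues thus lie in $[1-\delta,1+\delta]$. So $f_S$ has a uniform $\mu$-SRH with $B_k\ge1/\mu$.

If $x$ is $s$-sparse, the same count with $|T|=s$ gives $|\ell|\le\|h\|^2/2$. Since $f_0(x)+s/2=\frac12\|h\|^2-\ell$, for $h\ne0$ we obtain

$$f_S(x)+\frac s2\ge G\cdot\Big(\frac{\|h\|^2}2-\frac{r_0}{10}\Big)>-\frac{r_0}{10}=f_S(\mathbf 1_S)+\frac s2 .$$

Therefore $\mathbf 1_S$ is the unique solution of (1). The arguments of §4.3 now apply without change. ∎
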